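# Lipschitz selections of the Pareto front in quasiconvex semi-infinite vector optimization with bounded distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a Pareto optimal value of a quasiconvex semi-infinite vector problem on a compact convex set can be chosen as a Lipschitz function of the data. We prove that this is possible, for every closed convex pointed solid cone in $\mathbb R^m$, if the objective has *bounded distortion*. This quantitative form of quasiconvexity covers linear fractional criteria and $C^2$ quasiconvex criteria without critical points. The selection is Lipschitz with respect to the upper image, and can be made to pass through any given properly efficient value. Under uniform Lipschitz, distortion and Slater bounds it is Lipschitz under functional perturbations of the objective and the constraints. Under an additional uniqueness condition it lifts to a continuous selection of the Pareto solution map. For three or more criteria, no Lipschitz selection exists if the distortion is allowed to tend to infinity, however slowly.

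*Keywords:* Quasiconvex semi-infinite vector optimization; Pareto front; Lipschitz selection; Fractional programming; Proper efficiency

## 1. Introduction

Let $K\subset\mathbb R^m$ be a closed convex pointed cone, fix $e\in\operatorname{int}K$, and write $y\preceq_K z$ for $z-y\in K$. Let $X\subset\mathbb R^n$ be a nonempty compact convex set and $T$ any nonempty index set. We study the problem

$$\min{}_K\ f(x)\quad\text{s.t.}\quad x\in X,\quad g(x,t)\le0\ \ \forall t\in T. \tag{1.1}$$

Here $f:X\to\mathbb R^m$ is continuous and $K$-quasiconvex, meaning that the sets $\{x: f(x)\preceq_K y\}$ are convex. Each $g(\cdot,t)$ is continuous and quasiconvex. The parameter is $p=(f,g)$. We write $C(p)$ for the feasible set, always assumed nonempty, and $\mathcal S(p)$ for the set of efficient solutions. The *Pareto front* and the *upper image* are

$$\mathcal F(p)=f(\mathcal S(p)),\qquad Y(p)=f(C(p))+K.$$

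Put $h_{e,a}(y)=\min\{s: y\preceq_K a+se\}$. For the problem posed on all of $\mathbb R^n$, Chuong [7] proved that $\mathcal S$ is lower semi-continuous at $p$ if $C$ is lower semi-continuous at $p$ and

$$\operatorname{argmin}\{h_{e,f(\bar x)}(f(x)):x\in C(p)\}=\{\bar x\}\quad\text{for every }\bar x\in\mathcal S(p). \tag{1.2}$$

Lower semi-continuity says that each Pareto solution has a nearby counterpart after a small perturbation. It gives neither a rule for choosing that counterpart nor a rate. Indeed, under the hypotheses of [7] there may be no continuous rule at all (Example 3.5).

Earlier work falls into three groups. Semi-continuity of efficient sets is studied in [1,8,15], and sufficient conditions for the local pseudo-Lipschitz property of linear and convex semi-infinite problems are given in [9,10]. For semistrictly quasiconvex and fractional problems there are qualitative results on connectedness, contractibility and stability [4,16]. Finally, Georgiev [13] selects minimizers of perturbed convex functions continuously, and the Steiner point [2, Chapter 9] and the theory in [11] give Lipschitz selections of convex-valued maps. These selection theorems do not apply here. A front is rarely convex, and the upper image of a linear fractional problem may remain nonconvex under every increasing bi-Lipschitz rescaling of the criteria (Remark 3.4). We know of no earlier Lipschitz selection theorem for such problems.

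Our hypothesis is that $f$ has *distortion* $\kappa$ (Definition 2.1). Roughly, each criterion satisfies the convexity inequality with the weight $\lambda$ replaced by a weight between $\lambda/\kappa$ and $\kappa\lambda$. We prove the following.

- For objectives of distortion $\kappa$, the map $\mathcal F$ has selections that are globally Lipschitz with respect to the Hausdorff distance between upper images. The constant does not depend on $n$, $X$ or $T$. Such a selection passes through every properly efficient value, with a constant that also depends on its trade-off bound (Theorem 3.2).
- If the objectives are uniformly Lipschitz, and the constraints have distortion $\kappa$ and a uniform Slater margin, these selections are Lipschitz in $(f,g)$. Where (1.2) holds, they lift to continuous selections of $\mathcal S$ (Corollary 3.3).
- For $K=\mathbb R^m_+$ with $m\ge3$, the constant $\kappa$ cannot be replaced by any function $\kappa(\lambda)\ge3$ that tends to infinity as $\lambda\downarrow0$ (Example 3.6 and Remark 3.7).

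The Lipschitz estimates concern optimal values, and require a further assumption to hold for solutions. The constants are large and we do not optimize them.

The proof is an induction on the number of criteria. We impose a bound on one criterion and select a value for the others. The difficulty is that the bound may be inactive at the selected point, which is then not efficient. We force it to be active by a steep convex rescaling of the other criteria, an operation that leaves $\kappa$ unchanged.

Section 2 introduces distortion and prepares the inductive step. Section 3 contains the theorems and the examples.

## 2. Preliminaries and auxiliary results

Let $\Theta=\{\ell\in K^*:\langle\ell,e\rangle=1\}$, where $K^*$ is the positive polar cone. The outcome space carries the norm $\|y\|=\max_{\ell\in\Theta}|\langle\ell,y\rangle|$, and $\mathbb R^n$ carries the Euclidean norm $\|\cdot\|_n$. By [7, Proposition 2.4],

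$$h_{e,a}(y)=\max\{\langle\ell,y-a\rangle:\ell\in\operatorname{ext}\Theta\}.$$

Fix $\kappa\ge1$. For $\lambda\in[0,1]$ and $s,\tilde s\in\mathbb R$, put

$$\Phi_\lambda(s,\tilde s)=s+\min\{\kappa\lambda,1\}(\tilde s-s)^+-\frac{\lambda}{\kappa}(s-\tilde s)^+.$$

This is a convex combination of $s$ and $\tilde s$ whose weight depends only on $\lambda$ and the sign of $\tilde s-s$. Hence:

- **(F1)** $\Phi_\lambda$ is nondecreasing in both arguments, is at most their maximum, and commutes with translations and positive scalings.
- **(F2)** $\Gamma(\Phi_\lambda(s,\tilde s))\le\Phi_\lambda(\Gamma(s),\Gamma(\tilde s))$ for every convex increasing function $\Gamma$.
- **(F3)** $(1-\mu)s+\mu\tilde s\le\Phi_\lambda(s,\tilde s)$ whenever $\lambda/\kappa\le\mu\le\min\{\kappa\lambda,1\}$.

**Definition 2.1.** A continuous real function $q$ on a convex set has *distortion* $\kappa$ if

$$q(u+\lambda(v-u))\le\Phi_\lambda(q(u),q(v))\quad\text{for all }u,v\text{ and all }\lambda\in[0,1]. \tag{2.1}$$

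A map $f$ into $\mathbb R^m$ has distortion $\kappa$ if $\langle\ell,f\rangle$ does for every $\ell\in\operatorname{ext}\Theta$.

Inequalities with a variable weight go back to the B-vex functions of [3]. What matters here is the two-sided bound on the weight. Distortion $1$ is convexity. Any finite distortion implies $K$-quasiconvexity, which by [5] is equivalent to quasiconvexity of these same functions $\langle\ell,f\rangle$.

**Proposition 2.2.** *The following continuous functions on $X$ have finite distortion.*

(a) *A ratio $q_1/q_2$ of continuous functions, where $q_1$ is convex, $q_2$ is positive and concave, and either $q_1\ge0$ or $q_2$ is affine. One may take $\kappa=\max_Xq_2/\min_Xq_2$.*

(b) *A function $q$ that is $C^2$ and quasiconvex on an open convex set containing $X$ and has no critical point in $X$. One may take $\kappa=\exp\beta$, where*
$$\beta=3\operatorname{diam}X\cdot\max\nolimits_X\|\nabla^2q\|\big/\min\nolimits_X\|\nabla q\|_n .$$

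(c) *A continuous supremum of functions of distortion $\kappa$, with the same $\kappa$.*

**Proof.** (a) Apply (F3) with $\mu=\lambda q_2(v)/((1-\lambda)q_2(u)+\lambda q_2(v))$.

(b) Let $\psi(s)=q(u+s(v-u))$. Quasiconvexity makes $\nabla^2q$ positive semidefinite on $(\nabla q)^\perp$. Splitting $v-u$ into its components along and orthogonal to $\nabla q$ gives $\psi''\ge-\beta|\psi'|$.

Let $s_0$ minimize $\psi$ on $[0,1]$. Then $\psi$ is nonincreasing before $s_0$ and nondecreasing after it, so $\psi'(s)\exp(\beta|s-s_0|)$ is nondecreasing. Define $\mu:[0,1]\to[0,1]$ by $\mu(0)=0$, $\mu(1)=1$, with $\mu'(s)$ proportional to $\exp(-\beta|s-s_0|)$. Then $\psi\circ\mu^{-1}$ is convex and $1/\kappa\le\mu'\le\kappa$. Now use (F3).

(c) This follows from (F1). □

We next pass to subsets of $\mathbb R^m$ ordered coordinatewise. We write $|\cdot|$ for the maximum norm and $\mathbf 1=(1,\dots,1)$. The operations $z^+$, $z^-=(-z)^+$ and $\Phi_\lambda$ act coordinatewise.

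Let $\mathcal Y_m$ be the family of sets $Y$ that are the sum of a nonempty compact set and $\mathbb R^m_+$ and satisfy

$$\Phi_\lambda(y,z)\in Y\quad\text{for all }y,z\in Y,\ \lambda\in[0,1].$$

Its Hausdorff metric is

$$\Delta(Y,\tilde Y)=\min\{\varepsilon\ge0:Y+\varepsilon\mathbf 1\subset\tilde Y,\ \tilde Y+\varepsilon\mathbf 1\subset Y\}.$$

A point $y\in Y$ is *$M$-minimal* if

$$|(z-y)^-|\le M|(z-y)^+|\quad\text{for all }z\in Y. \tag{2.2}$$

This is Geoffrion's proper efficiency [12] with trade-off bound $M$. Such a point is a minimal element of $Y$.

**Lemma 2.3.** *Let $y\in Y\in\mathcal Y_m$. If (2.2) holds for all $z\in Y$ near $y$, then $y$ is $\kappa^2M$-minimal.*

**Proof.** Given $z\in Y$, apply (2.2) to $\Phi_\lambda(y,z)=y+\kappa\lambda(z-y)^+-(\lambda/\kappa)(z-y)^-$ with $\lambda>0$ small. □

For the rest of this section let $m\ge2$, and put

$$c=\frac1{2m\kappa^2},\qquad B=6m,\qquad C_0=\frac{\kappa^2B}{c},\qquad\gamma=(2\kappa^2)^{-m}.$$

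Call $Y\in\mathcal Y_m$ *normalized* if

- **(N1)** $\min_{z\in Y}\big(z_k+\sum_jz_j\big)=0$ for each $k$;
- **(N2)** $\mathbf 1\in Y$, and $\max_jz_j\ge1$ for all $z\in Y$.

By (N1), if $z\in Y$ and $z\le s\mathbf 1$, then $z\ge-ms\mathbf 1$.

For normalized sets, let $\Delta_0(Y,\tilde Y)$ be the least $\varepsilon\ge0$ such that $z+\varepsilon\mathbf 1\in\tilde Y$ for all $z\in Y$ with $z\le3\cdot\mathbf 1$, and likewise with $Y$ and $\tilde Y$ exchanged. A function of a normalized set is called Lipschitz if its increments are bounded by a constant times $\Delta_0$.

Write $z_{-k}$ for $z$ with its $k$th coordinate deleted, and $(w,r)$ for the vector $z$ with $z_{-k}=w$ and $z_k=r$. For $r\ge1-c$ and $b\in\mathbb R^m$, define the *slice* and the *gap* by

$$Z_k(Y,r)=\{z_{-k}:z\in Y,\ z\le3\cdot\mathbf 1,\ z_k\le r\}+\mathbb R^{m-1}_+,$$

$$d_k(Y,b,r)=\min_{w\in Z_k(Y,r)}\ \max_{j\ne k}\,(w_j-b_j).$$

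Note that $(w,r)\in Y$ whenever $w\in Z_k(Y,r)$.

**Lemma 2.4.** *Let $Y$ be normalized and $r\ge1-c$.*

(a) *Suppose that $0\le h\le c/\kappa$, $z\in Y$, $z\le(3+h)\mathbf 1$ and $z_k\le r+h$. Then there is $\bar z\in Y$ with $\bar z\le3\cdot\mathbf 1$, $\bar z_k\le r$ and $\bar z\le z+C_0h\mathbf 1$.*

(b) *We have $Z_k(Y,r)\in\mathcal Y_{m-1}$, and both $Z_k$ and $d_k$ are Lipschitz in their arguments.*

(c) *For any $s_1,\dots,s_m\in(0,c]$ there is an index $k$ with $d_k(Y,\mathbf 1,1-s_k)\ge\gamma s_k$.*

**Proof.** We first find $u^k\in Y$ with

$$u^k\le2\cdot\mathbf 1,\qquad u^k_k\le1-2c.$$

Let $z$ attain the $k$th minimum in (N1), and put $S=\sum_jz_j$. Summing the inequalities in (N1) gives $S\ge0$. Moreover, $z_k=-S$ and $z\ge-S\mathbf 1$, so $z\le mS\mathbf 1$. Take $u^k=\Phi_\lambda(\mathbf 1,z)$ with $\lambda=1/(\kappa(1+mS))$. Then $u^k\le2\cdot\mathbf 1$ and

$$u^k_k=1-\frac{1+S}{\kappa^2(1+mS)}\le1-2c.$$

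(a) Take $\bar z=\Phi_\lambda(z,u^k)$ with $\lambda=\kappa h/c$. By (F1),

$$\bar z_k\le\Phi_\lambda(r+h,r-c)\le r,\qquad \bar z_j\le\Phi_\lambda(3+h,2)\le3\quad\text{for all }j.$$

Since $u^k-z\le B\mathbf 1$, we also have $\bar z\le z+\kappa\lambda B\mathbf 1=z+C_0h\mathbf 1$.

(b) The slice contains $u^k_{-k}$, and it belongs to $\mathcal Y_{m-1}$ by (F1). Put $h=\Delta_0(Y,\tilde Y)+|r-\tilde r|$. If $h\le c/\kappa$, apply (a) in $\tilde Y$ to the points $z+\Delta_0(Y,\tilde Y)\mathbf 1$, and then exchange the two sets. This gives

$$\Delta\big(Z_k(Y,r),Z_k(\tilde Y,\tilde r)\big)\le(1+C_0)h.$$

If $h>c/\kappa$, the same bound holds because any two slices are within distance $B$. The assertion on $d_k$ follows.

(c) Suppose not. Then for each $k$ there is $z^k\in Y$ with $z^k_k\le1-s_k$ and $z^k\le(1+\gamma s_k)\mathbf 1$. Put $s=\min_ks_k$ and $U=1+\kappa\gamma s$. The points $w^k=\Phi_{s/s_k}(\mathbf 1,z^k)\in Y$ satisfy

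$$w^k\le U\mathbf 1,\qquad w^k_k\le U-s/\kappa.$$

Set $v^1=w^1$ and $v^k=\Phi_{1/(2\kappa)}(v^{k-1},w^k)$. By induction, $v^k\le U\mathbf 1$ and the first $k$ coordinates of $v^k$ are at most $U-(s/\kappa)(2\kappa^2)^{1-k}$. All coordinates of $v^m$ are therefore at most $U-2\kappa\gamma s<1$, contrary to (N2). □

We now define the operator used in the induction. Suppose that $M\ge1$ and that $\pi:\mathcal Y_{m-1}\to\mathbb R^{m-1}$ is a Lipschitz map whose value $\pi(Z)$ is always $M$-minimal in $Z$. Fix $A\ge1$ and put $N=7\kappa^2AM^2$.

Given a normalized $Y$, a point $b\in\mathbb R^m$ and a level $r\ge1-c$, write $Z=Z_k(Y,r)$ and $d=d_k(Y,b,r)$. Define $\Gamma:\mathbb R^{m-1}\to\mathbb R^{m-1}$ coordinatewise by

$$\Gamma_j(s)=s+(N-1)(s-b_j-d/2)^+\qquad(j\ne k).$$

By (F2), $\Gamma Z\in\mathcal Y_{m-1}$ *with the same $\kappa$*, however large $N$ is. Put

$$Q_k^A(Y,b,r)=\big(\Gamma^{-1}(\pi(\Gamma Z)),\,r\big).$$

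Both $\Gamma$ and $\Gamma^{-1}$ are Lipschitz jointly in their argument and in $(b,d)$. Hence $Q_k^A$ is Lipschitz in $(Y,b,r)$. Its coordinates with $j\ne k$ form a minimal element of $Z$, so they lie in $[-3m,3]$.

**Lemma 2.5.** *There is a constant $M(A)$, depending only on $m,\kappa,M,A$, with the following property. Suppose that $b\in Y$, $1-c\le r\le b_k$, $d\ge0$, $b+4Md\mathbf 1\le2\cdot\mathbf 1$, and*

$$b_k-r\le Ad,\qquad|(b_{-k}-w)^+|\le A\max_{j\ne k}(w_j-b_j)\quad\forall w\in Z. \tag{2.3}$$

*Then $y=Q_k^A(Y,b,r)$ belongs to $Y$ and satisfies $y\le b+4Md\mathbf 1$. If $d=0$, then $y=b$. If $d>0$, then $y$ is $M(A)$-minimal in $Y$.*

**Proof.** By construction, $y_{-k}\in Z$, so $y\in Y$, and

$$|(\Gamma w-\Gamma y_{-k})^-|\le M|(\Gamma w-\Gamma y_{-k})^+|\quad\forall w\in Z. \tag{2.4}$$

*Step 1: location of $y$.* Let $\sigma=\max_{j\ne k}(y_j-b_j)\ge d$, attained at $j=i$. Apply (2.4) to $w=b_{-k}+d\mathbf 1\in Z$. Coordinate $i$ shows that the left side is at least $N(\sigma-d)$. By (2.3), the right side is at most $M(A\sigma+Nd)$. Since $N\ge2AM$, we obtain

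$$\sigma\le4Md,\qquad|(b_{-k}-y_{-k})^+|\le4AMd. \tag{2.5}$$

Thus $y\le b+4Md\mathbf 1\le2\cdot\mathbf 1$, and $y=b$ if $d=0$.

From now on let $d>0$. Take $z\in Y$ close to $y$ and put $h=|(z-y)^+|$.

*Step 2: the coordinates $j\ne k$.* Let $\bar z$ be given by Lemma 2.4(a). Then $\bar z_{-k}\in Z$ and $\bar z\le y+(1+C_0)h\mathbf 1$. The slopes of each $\Gamma_j$ lie in $[1,N]$, so (2.4) gives $y_j-\bar z_j\le MN(1+C_0)h$. Hence

$$y_j-z_j\le\big(MN(1+C_0)+C_0\big)h\qquad(j\ne k).$$

*Step 3: the coordinate $k$.* Put $\delta=r-z_k$. We claim that $\delta\le8\kappa^2Ah$ when $z$ is close enough to $y$. Suppose instead that $\delta>8\kappa^2Ah$, and set

$$\lambda=\frac{\delta}{2\kappa Ad},\qquad \hat z=\Phi_\lambda\big((y_{-k}+h\mathbf 1,\,r-\delta),\,b\big).$$

Then $h<\lambda d/(4\kappa)$. For $z$ close to $y$ we have $\delta\le Ad$, and $\hat z\in Y$ is as close to $y$ as we wish. By (2.3),

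$$\hat z_k\le r-\delta+\kappa\lambda(b_k-r+\delta)\le r.$$

Therefore $\hat z_{-k}\in Z$. We compare its coordinates with those of $y$.

If $y_j-b_j\ge d/4$, then $\hat z_j\le y_j+h-\lambda d/(4\kappa)\le y_j$. For $j=i$ we even have $\hat z_i\le y_i-3\lambda d/(4\kappa)$, and $\Gamma_i$ has slope $N$ near $y_i$.

If $y_j-b_j<d/4$, then $\Gamma_j$ is the identity near $y_j$, and (2.5) gives

$$\hat z_j-y_j\le h+\kappa\lambda(b_j-y_j)^+\le5\kappa AM\lambda d.$$

Now (2.4) yields $3N\lambda d/(4\kappa)\le5\kappa AM^2\lambda d$. This contradicts $N=7\kappa^2AM^2$ and proves the claim.

Steps 2 and 3 establish (2.2) near $y$, with a constant depending only on $m,\kappa,M,A$. Lemma 2.3 makes it global. □

## 3. Lipschitz selections of the Pareto front

The geometric form of the main result is the following.

**Theorem 3.1.** *For every $m\ge1$ and $\kappa\ge1$ there are constants $L,M\ge1$ and a map $\pi_m:\mathcal Y_m\to\mathbb R^m$ such that $\pi_m(Y)$ is $M$-minimal in $Y$ and*

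$$|\pi_m(Y)-\pi_m(\tilde Y)|\le L\,\Delta(Y,\tilde Y)\quad\text{for all }Y,\tilde Y\in\mathcal Y_m.$$

**Proof.** For $m=1$ take the left endpoint of $Y$. Let $m\ge2$, and assume the result for $m-1$. In this proof, $M$ denotes the constant for $m-1$, and the operators $Q_k^A$ are built from $\pi_{m-1}$. All constants depend only on $m$ and $\kappa$.

*Step 1: the construction for normalized sets.* Put

$$\vartheta=\frac{\gamma}{36MC_0},\qquad s_k=\vartheta^{m+1-k},\qquad\tau_k=\frac{\gamma s_k}{4}\qquad(1\le k\le m+1).$$

For $k\le m$ we have $2s_k\le c/\kappa$ and $9MC_0s_k=\tau_{k+1}\le1$. With $M(\cdot)$ from Lemma 2.5, define

$$M_0=1,\qquad A_k=\max\{M_{k-1},B/\tau_k\},\qquad M_k=\max\{M_{k-1},M(A_k)\}.$$

Let $Y$ be normalized, and put

$$\omega_k=3\min\Big\{1,\Big(\frac{d_k(Y,\mathbf 1,1-s_k)}{2\tau_k}-1\Big)^+\Big\}\in[0,3].$$

If $\omega_k>0$, then

$$d_k(Y,\mathbf 1,1-s_k)>2\tau_k. \tag{3.1}$$

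By Lemma 2.4(c), $\omega_k=3$ for at least one $k$. Split $\omega_k$ into three successive weights in $[0,1]$:

$$\alpha_k=\min\{\omega_k,1\},\qquad\beta_k=\min\{(\omega_k-1)^+,1\},\qquad\theta_k=(\omega_k-2)^+.$$

Start from $a^0=\mathbf 1$. Given $a=a^{k-1}$, define

$$r=1-s_k+(1-\beta_k)(a_k-1+s_k)^+,\qquad b=(1-\theta_k)a+\theta_k(1+\tau_k)\mathbf 1,$$

$$a^k=(1-\alpha_k)a+\alpha_kQ_k^{A_k}(Y,b,r).$$

Every $a^k$ lies in $[-3m,3]^m$. Each is obtained from bounded Lipschitz functions of $Y$ by sums, products and Lipschitz operations. Hence each $a^k$ is a Lipschitz function of $Y$.

*Step 2: minimality.* We prove by induction on $k$ that

$$\begin{gathered}\text{if }\omega_j=3\text{ for some }j\le k,\text{ then}\\ a^k\text{ is }M_k\text{-minimal in }Y\text{ and }a^k\le(1+\tau_{k+1})\mathbf 1.\end{gathered} \tag{3.2}$$

Assume the premise, and write $d=d_k(Y,b,r)$. If $\omega_k<3$, the premise also holds for $k-1$. In that case $a$ is $M_{k-1}$-minimal and $a\le(1+\tau_k)\mathbf 1$. If $\omega_k=0$, then $a^k=a$ and there is nothing more to prove.

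Let $\omega_k>0$. We first check that

$$b\in Y,\qquad b\le(1+\tau_k)\mathbf 1,\qquad1-s_k\le r\le b_k. \tag{3.3}$$

If $\omega_k=3$, then $b=(1+\tau_k)\mathbf 1$ and $r=1-s_k$, whatever $a$ is, so (3.3) holds. If $\omega_k<3$, then $a\le b\le(1+\tau_k)\mathbf 1$. Also $a_k>1-s_k$, since otherwise $d_k(Y,\mathbf 1,1-s_k)\le\tau_k$, contrary to (3.1). Thus $r\le a_k\le b_k$, and (3.3) holds again.

Lemma 2.4(a), with $z=b$ and $h=2s_k$, now gives $d\le2C_0s_k$. Consequently

$$b+4Md\mathbf 1\le(1+9MC_0s_k)\mathbf 1=(1+\tau_{k+1})\mathbf 1\le2\cdot\mathbf 1. \tag{3.4}$$

It remains to verify that $d\ge0$ and that (2.3) holds.

Suppose that $0<\omega_k\le2$, so that $b=a$. For $w\in Z_k(Y,r)$, apply the $M_{k-1}$-minimality of $a$ to $(w,r)\in Y$. This gives

$$\max\{a_k-r,\ |(a_{-k}-w)^+|\}\le M_{k-1}|(w-a_{-k})^+|.$$

It follows that $d\ge0$ and that (2.3) holds with $A=A_k$. If $\omega_k\le1$, then $r=a_k$ and $d=0$, so Lemma 2.5 gives $a^k=a$. If $1<\omega_k\le2$, then $\alpha_k=1$ and $r<a_k$, so $d>0$. Lemma 2.5 and (3.4) then give (3.2).

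Suppose that $2<\omega_k\le3$. Then $\alpha_k=1$ and $r=1-s_k$. By (3.1) and (3.3), $d\ge\tau_k$, so $A_kd\ge B$. Both left sides in (2.3) are at most $B$, so (2.3) holds. Lemma 2.5 and (3.4) again give (3.2).

Since some $\omega_j$ equals $3$, the point $\pi^0(Y):=a^m$ is $M_m$-minimal in every normalized set $Y$.

*Step 3: removing the normalization.* For $Y\in\mathcal Y_m$, define $v\in\mathbb R^m$ and $D\in\mathbb R$ by

$$v_k+\sum_jv_j=\min_{z\in Y}\Big(z_k+\sum_jz_j\Big)\quad(1\le k\le m),\qquad D=\min\{s:v+s\mathbf 1\in Y\}.$$

The linear system is invertible, so $v$ and $D$ are Lipschitz functions of $Y$. Summing its equations shows that $\sum_j(z_j-v_j)\ge0$ for all $z\in Y$. In particular, $D\ge0$.

If $D=0$, then $v\in Y$ is $m$-minimal, and we put $\pi_m(Y)=v$. If $D>0$, then $Y^0=(Y-v)/D$ is normalized, and we put

$$\pi_m(Y)=v+D\pi^0(Y^0).$$

This point is $M_m$-minimal in $Y$.

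Take another set $\tilde Y$, with $\tilde D\le D$, and let $\varepsilon=\Delta(Y,\tilde Y)$. If $\tilde D=0$, then

$$|\pi_m(Y)-\pi_m(\tilde Y)|\le|v-\tilde v|+3mD=O(\varepsilon).$$

If $\tilde D>0$, take $z\in Y^0$ with $z\le3\cdot\mathbf 1$. Then $|z|\le3m$ and

$$z+\frac{v-\tilde v+(D-\tilde D)z+\varepsilon\mathbf 1}{\tilde D}\in\tilde Y^0.$$

The same holds with the sets exchanged, so $\Delta_0(Y^0,\tilde Y^0)=O(\varepsilon/\tilde D)$. Therefore

$$\pi_m(Y)-\pi_m(\tilde Y)=(v-\tilde v)+(D-\tilde D)\pi^0(Y^0)+\tilde D\big(\pi^0(Y^0)-\pi^0(\tilde Y^0)\big)=O(\varepsilon).\qquad\square$$

We return to (1.1) and an arbitrary cone $K$. Let $P_\kappa$ be the set of problems whose objective has distortion $\kappa$ on the feasible set. The Hausdorff distance between upper images is

$$\Delta(p,\tilde p)=\min\{\varepsilon\ge0:Y(p)+\varepsilon e\subset Y(\tilde p),\ Y(\tilde p)+\varepsilon e\subset Y(p)\}.$$

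Call $a\in f(C(p))$ *$H$-proper* if

$$\|y-a\|\le H\,h_{e,a}(y)\quad\text{for all }y\in f(C(p)).$$

Such a point belongs to $\mathcal F(p)$. Being $H$-proper for some $H$ is super efficiency in the sense of [6]. For $K=\mathbb R^m_+$ it is Geoffrion's proper efficiency.

**Theorem 3.2.** *For every $H\ge1$ there are a map $R_H:P_\kappa\times\mathbb R^m\to\mathbb R^m$ and constants $L,H'$, depending only on $K,e,\kappa,H$, with the following properties.*

(a) *$R_H(p,a)$ is an $H'$-proper point of $\mathcal F(p)$.*

(b) *$\|R_H(p,a)-R_H(\tilde p,\tilde a)\|\le L\big(\Delta(p,\tilde p)+\|a-\tilde a\|\big)$.*

(c) *$R_H(p,a)=a$ whenever $a$ is $H$-proper for $p$.*

(d) *$R_H(p,a)\to a$ as $H\to\infty$, for every $a\in\mathcal F(p)$.*

*In particular, the countably many Lipschitz selections $R_H(\cdot,a)$, with $H\in\mathbb N$ and $a\in\mathbb Q^m$, have values dense in every front $\mathcal F(p)$, $p\in P_\kappa$.*

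**Proof.** Choose linearly independent $\ell_1,\dots,\ell_m\in\operatorname{ext}\Theta$. Let $M$ be the constant of Theorem 3.1 in dimension $m+1$, and put $N=2MH$. We add the scalarization $h_{e,a}$ as one more criterion:

$$\Psi_a(y)=\big(\langle\ell_1,y\rangle,\dots,\langle\ell_m,y\rangle,\,Nh_{e,a}(y)\big),\qquad\hat Y(p,a)=\Psi_a(f(C(p)))+\mathbb R^{m+1}_+.$$

By Proposition 2.2(c), every component of $\Psi_a\circ f$ has distortion $\kappa$. Since $C(p)$ is compact and convex, $\hat Y(p,a)\in\mathcal Y_{m+1}$.

The minimal point $\pi_{m+1}(\hat Y(p,a))$ equals $\Psi_a(y)$ for some $y\in f(C(p))$. This $y$ is determined linearly by the first $m$ coordinates. Put $R_H(p,a)=y$. The components of $\Psi_a$ are $K$-monotone, so

$$\Delta\big(\hat Y(p,a),\hat Y(\tilde p,\tilde a)\big)\le N\big(\Delta(p,\tilde p)+\|a-\tilde a\|\big).$$

This proves (b).

For $z\in f(C(p))$, put $\sigma=h_{e,y}(z)$. Then $z\preceq_Ky+\sigma e$, and minimality of $\Psi_a(y)$ forces $\sigma\ge0$. Thus $\Psi_a(z)-\Psi_a(y)\le N\sigma\mathbf 1$, and (2.2) gives $|\Psi_a(z)-\Psi_a(y)|\le MN\sigma$. The first $m$ coordinates now yield (a).

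Finally, let $a\in\mathcal F(p)$, so that $h_{e,a}(y)\ge0$. Applying (2.2) to the point $\Psi_a(a)$ gives $Nh_{e,a}(y)\le M\|y-a\|$, that is,

$$h_{e,a}(y)\le\frac{\|y-a\|}{2H}.$$

If $a$ is $H$-proper, then $\|y-a\|\le\|y-a\|/2$, which proves (c). In general, every cluster point of $R_H(p,a)$ as $H\to\infty$ lies in $f(C(p))\cap(a-K)=\{a\}$, which proves (d). The last assertion follows from (b) and (d). □

To express the result in terms of functional perturbations, put

$$\rho(p,\tilde p)=\max\Big\{\sup_X\|f-\tilde f\|,\ \sup_{X\times T}|g-\tilde g|\Big\}.$$

For data defined on $\mathbb R^n$, this distance is at most a constant times the metric of [7] whenever the latter is small.

**Corollary 3.3.** *Fix $\kappa\ge1$ and $\Lambda,\nu>0$. Let $P^*$ consist of the problems for which*

(i) *$f$ has distortion $\kappa$ and is $\Lambda$-Lipschitz on $X$;*

(ii) *each $g(\cdot,t)$ has distortion $\kappa$ on $X$, and some $\hat x\in X$ satisfies $g(\hat x,t)\le-\nu$ for all $t\in T$.*

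*Then each $R_H(\cdot,a)$ is a $\rho$-Lipschitz selection of $\mathcal F$ on $P^*$.*

*For $p\in P^*$ satisfying (1.2), there is a unique $x(p)\in\mathcal S(p)$ with $f(x(p))=R_H(p,a)$, and $x(\cdot)$ is continuous on the set of such problems. It is Lipschitz on any subset on which $\|u-v\|_n\le\Lambda'\|f(u)-f(v)\|$ holds for all $u,v\in X$ with a fixed $\Lambda'$.*

**Proof.** We adapt Robinson's error bound [14]. Let $\varepsilon=\rho(p,\tilde p)$, let $x\in C(p)$, and let $\hat x$ be the Slater point of $\tilde p$. Put $\lambda=\min\{1,\kappa\varepsilon/\nu\}$ and $\tilde x=x+\lambda(\hat x-x)$. If $\lambda=1$, then $\tilde x=\hat x\in C(\tilde p)$. Otherwise

$$\tilde g(\tilde x,t)\le\Phi_\lambda(\varepsilon,-\nu)\le0\quad\forall t\in T,$$

so again $\tilde x\in C(\tilde p)$. By symmetry,

$$\Delta(p,\tilde p)\le\big(1+\Lambda\kappa\nu^{-1}\operatorname{diam}X\big)\varepsilon,$$

and Theorem 3.2 applies.

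Condition (1.2) says that each efficient value is attained at only one feasible point, so $x(p)$ is well defined. If $p_i\to p$, every cluster point of $x(p_i)$ is feasible for $p$ and has value $R_H(p,a)$. It therefore equals $x(p)$, and compactness of $X$ gives continuity. The last assertion follows from

$$\|f(x(p))-f(x(\tilde p))\|\le\|R_H(p,a)-R_H(\tilde p,a)\|+\varepsilon.\qquad\square$$

**Remark 3.4.** These results cannot be reduced to convex problems by rescaling the criteria. Let $K=\mathbb R^3_+$, let the feasible set be

$$\{x\in[-1,1]^3\times[0,1]:x_1+x_2+x_3\ge0\},$$

and let $f_i(x)=x_i/(1+(i-1)x_4)$. The distortion is at most $3$. Near the origin, the upper image is

$$\{y_1+y_2+y_3\ge0\}\cup\{y_1+2y_2+3y_3\ge0\}.$$

It has a nonconvex crease along the line $\mathbb R(1,-2,1)$. Any three increasing bi-Lipschitz rescalings of the coordinates are differentiable, with positive derivatives, at almost every point of this line. At such a point near the origin, the rescaled set has a nonconvex tangent cone.

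Two examples examine the role of bounded distortion. The first shows that the hypotheses of [7] do not give even a continuous selection.

**Example 3.5.** Let $K=\mathbb R^2_+$ and $C=[0,1]$, and for $\theta\in[0,1]$ put

$$f^\theta(x)=\big((1-\theta)\min\{1,2x\},\ \theta\min\{1,2-2x\}\big).$$

The solution set is $\{0\}$ for $\theta=0$, it is $\{0,1\}$ for $0<\theta<1$, and it is $\{1\}$ for $\theta=1$. Condition (1.2) holds for every $\theta$. On $(0,1)$, a continuous selection of the front must equal either $(0,\theta)$ throughout or $(1-\theta,0)$ throughout. At both endpoints the front is $\{(0,0)\}$, so neither branch extends continuously to $[0,1]$.

The second shows that any unbounded growth of the distortion destroys Lipschitz selections.

**Example 3.6.** Let $\kappa:(0,1]\to[3,\infty)$ satisfy $\kappa(\lambda)\to\infty$ as $\lambda\downarrow0$. Say that a function has *variable distortion* $\kappa(\cdot)$ if (2.1) holds with $\kappa(\lambda)$ in place of $\kappa$. We construct uniformly Lipschitz objectives of this kind, with $K=\mathbb R^3_+$, $X=[0,1]^2$ and $g\equiv-1$, for which $\mathcal F$ has no $\rho$-Lipschitz selection.

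Choose a concave, increasing, unbounded function $\chi$ on $[0,\infty)$ such that

$$\chi(0)=0,\qquad\chi(s)\le s/2,\qquad2\exp\chi(\log(5/\lambda))\le\kappa(\lambda).$$

A piecewise linear function that gains $\log(3/2)$ on each of a sequence of sufficiently long intervals, of increasing lengths, will do. Put $w(0)=0$ and $w(r)=\exp(-\chi(\log(1/r)))$ for $0<r\le1$. Then $w$ is continuous and $\sqrt r\le w(r)\le1$. For $\theta\in\mathbb R$ define

$$\varphi_\theta(x)=\int_0^xw(\operatorname{dist}(s-\theta,\mathbb Z))\,ds.$$

Let $J\subset I\subset[0,1]$ be intervals with $|J|=\lambda|I|$. On at least half of $J$ we have $\operatorname{dist}(s-\theta,\mathbb Z)\ge|J|/4$. At any point of $I$, the distance is at most $5/\lambda$ times its value at such an $s$. Since $\chi$ is subadditive,

$$\sup_I\varphi_\theta'\le2\exp\chi(\log(5/\lambda))\cdot\frac1{|J|}\int_J\varphi_\theta'.$$

Using this estimate for $J$ and for $I$ itself, we see that the means of $\varphi_\theta'$ over $J$ and $I$ differ by a factor of at most $\kappa(\lambda)$. Hence $\varphi_\theta$ has variable distortion $\kappa(\cdot)$. By (F1), so do the components of

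$$f^{\theta,\varepsilon,\eta}(x)=\Big(\max\{\varphi_\theta(x_1),\varphi_\theta(x_2)+\varepsilon\},\ \max\{(1-x_1)^2,\eta\},\ \max\{(1-x_2)^2,\eta\}\Big),$$

where $\varepsilon,\eta\in[0,1]$.

Suppose that a Lipschitz selection exists. For $\varepsilon=\eta=0$, efficient solutions have $x_1=x_2$. The selected value is therefore attained at a point $(\xi(\theta),\xi(\theta))$, where $\xi:\mathbb R\to[0,1]$ is continuous. By the intermediate value theorem, $\xi(\theta)-\theta\in\mathbb Z$ for some $\theta$. Fix this $\theta$ and write $\xi=\xi(\theta)$. Then $\varphi_\theta'(\xi)=0$.

If $\xi<1$, take $\eta=0$ and $\varepsilon>0$ small. The last two criteria show that the selected solution satisfies $x_1-\xi=O(\varepsilon)$ and $x_2-\xi=O(\varepsilon)$. Hence $x_1<1$ and $\varphi_\theta(x_1)-\varphi_\theta(x_2)=o(\varepsilon)$. A small increase of $x_1$ then lowers the second criterion and leaves the others unchanged. This contradicts efficiency.

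If $\xi=1$, take $\varepsilon=0$ and $\eta>0$ small. Every efficient solution has $x_1,x_2\le1-\sqrt\eta$. The first coordinate of the selected value therefore moves by at least

$$\int_0^{\sqrt\eta}w(r)\,dr\ge\tfrac23\eta^{3/4},$$

while the data move by $O(\eta)$. This contradicts the Lipschitz property.

Adding constant criteria gives the same conclusion for every $m\ge3$.

**Remark 3.7.** Suppose instead that $\kappa(\lambda_j)\le\kappa$ along some sequence $\lambda_j\downarrow0$. Apply (2.1) $i$ times with step $\lambda_j$ and fixed endpoint $v$, and let $(1-\lambda_j)^i\to1-\lambda$. By continuity,

$$q(u+\lambda(v-u))\le q(v)+(1-\lambda)^{\beta}\,(q(u)-q(v)),$$

where $\beta=1/\kappa$ if $q(u)\ge q(v)$ and $\beta=\kappa$ otherwise. Bernoulli's inequality shows that $q$ has distortion $\kappa$, so Theorem 3.2 applies.

Combined with Example 3.6, this gives an exact criterion. Let $K=\mathbb R^m_+$ with $m\ge3$, let $X=[0,1]^2$, and let $\kappa(\cdot)\ge3$. The problems whose objectives have variable distortion $\kappa(\cdot)$ admit a $\Delta$-Lipschitz selection of the Pareto front if and only if

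$$\liminf_{\lambda\downarrow0}\kappa(\lambda)<\infty.$$
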